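# The Price of Unknown Variances in Precision-Guaranteed Contextual Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contextual learning collects data until a policy can be certified as near-optimal, usually without knowing the sampling variances. We determine what this costs under the aggregate policy-value criterion, for finitely many contexts with unstructured means and Gaussian noise of unrestricted variance. Let $\delta$ be the tolerance, $\alpha\le1/8$ the error probability, $p(x)$ the context probabilities and $\sigma(x,a)$ the standard deviations. In the worst case over the means, the optimal expected sample size is within universal constant factors of the known-variance optimum plus
$$H=\sum_{x,a}\frac{2\log(1/\alpha)}{\log\big(1+\delta^2/(p(x)\sigma(x,a))^2\big)}.$$
When $H$ dominates, it gives the optimum with the exact leading constant. The lower bound covers every sampling strategy. It is attained by a stopping rule that is valid for any data source, when the rule chooses its own samples. For $m\ge2$ equally likely contexts, two actions and $\sigma=\delta$, unknown variances multiply the sample size by a factor of order $1+\min\{m,\log(1/\alpha)\}/\log m$. In that setting, the rule of Ding et al. (2026) can be improved by a factor of order $\log m$ and no more.

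*Key words:* contextual learning, stopping rules, unknown variances, lower bounds

## 1 Introduction

Many operational decisions are tailored to a patient, a customer or a store. Contextual learning estimates such a policy from logs, simulation runs or field experiments, and a stopping rule decides when the data suffice. Ding et al. (2026) proposed stopping rules for all of these sources that need no knowledge of the variances. Their aggregate criterion $\mathcal P_{\rm II}$ asks that the average value of the policy be within $\delta$ of optimal with probability $1-\alpha$. To meet it, they compute a separate confidence bound in each context and average the bounds.

This looks wasteful. With known variances, errors in different contexts average out, and the confidence cost $\log(1/\alpha)$ is paid once for the whole policy. Unknown variances are also cheap in ordinary best arm identification (Jourdan et al. 2023). One would expect the two facts to combine.

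They do not. For $m\ge2$ equally likely contexts, two actions, $\alpha\le 1/8$ and all standard deviations equal to $\delta$, we prove the following orders for the worst-case expected sample size.

| Procedure | Sample size |
|---|---|
| Rule of Ding et al., with its best sampling strategy | $m\log(m/\alpha)$ |
| Best procedure, unknown variances | $m\log(m/\alpha)/\log m$ |
| Best procedure, known variances | $m+\log(1/\alpha)$ |

The obstruction is a single context-action pair whose mean and standard deviation are both of order $m\delta$. Such a pair can ruin the policy by itself. Yet with probability roughly $m^{-n}$, its first $n$ observations look like those of any other pair. Every pair therefore needs about $\log(1/\alpha)/\log m$ observations.

The paper makes four contributions, all in the unstructured Gaussian model.

First, we turn this argument into a finite-sample lower bound for every pair, every instance and every sampling strategy (Theorem 1).

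Second, we show that it is the only additional cost. One procedure matches the minimax bound up to universal constants, for every context distribution and variance profile (Theorem 2).

Third, the same additive law holds at each fixed instance as $\alpha\to0$, for procedures that may be tuned to that instance (Theorem 3).

Finally, for two actions and many identical contexts at high confidence, we locate the sharp threshold at which unknown variances start to matter (Theorem 4).

## 2 Literature Review

**Contextual bandits.** Sample-size guarantees for policy learning usually assume a known noise scale (Zanette et al. 2021, Li et al. 2022, Brunskill et al. 2026). Shahverdikondori et al. (2026) show that sampling contexts in proportion to $p(x)^{2/3}$ is rate-optimal for expected simple regret. Our known-variance benchmark combines this allocation with Neyman allocation, and we claim no novelty for it.

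**Unknown variances.** The divergence $\frac12\log(1+v^2)$ is classical in Gaussian bandits (Burnetas and Katehakis 1996). The closest work is Jourdan et al. (2023), who use it to characterize best arm identification as $\alpha\to0$. Degenne and Koolen (2019) give asymptotic lower bounds when several answers are correct. Lu et al. (2021) adapt to variances when rewards have a known range. To our knowledge, no earlier work determines the cost of unknown variances for $\mathcal P_{\rm II}$.

**Ranking and selection.** Our procedure uses the two-stage estimate of Stein (1945), which also underlies Shen et al. (2021). It avoids a union bound over actions through a tournament, following Even-Dar et al. (2006) and Zhong and Hong (2022). Its analysis separates Gaussian fluctuations from one large jump, in the spirit of Nagaev (1979).

Section 3 sets up the problem. Sections 4 and 5 give the lower and upper bounds, Section 6 compares sample sizes, and Section 7 concludes. The proofs are in the Appendix.

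## 3 Problem Formulation

There are $m$ contexts with known probabilities $p(x)>0$. Each has a finite set of at least two actions. We write $i=(x,a)$ for a context-action pair and $K$ for the number of pairs. An *instance* $(y,\sigma)$ gives each pair a mean $y_i\in\mathbb R$ and a standard deviation $\sigma_i>0$.

**ASSUMPTION 1.** *Given the past and the sampled pair $i$, the next observation has law $\mathcal N(y_i,\sigma_i^2)$.*

A *procedure* consists of a sampling strategy, a stopping time $\tau$ and an output policy $\hat\pi$. The strategy may use past observations and independent randomness, so it covers fixed logs and random context arrivals. Let $N_i$ be the number of observations of pair $i$ at time $\tau$. The regret of a policy is
$$R(\pi,y)=\sum_xp(x)\Big(\max_ay_{x,a}-y_{x,\pi(x)}\Big).$$

Fix $\delta>0$ and $0<\alpha\le1/8$. A procedure is *$\sigma$-valid* if $\mathbb P_{y,\sigma}(\tau<\infty,\ R(\hat\pi,y)>\delta)\le\alpha$ for all $y$. It is *valid* if it is $\sigma$-valid for all $\sigma$. For procedures that terminate, validity is the guarantee $\mathcal P_{\rm II}\ge1-\alpha$. Define
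$$T(\sigma)=\inf_{\text{valid}}\ \sup_y\ \mathbb E_{y,\sigma}\tau,\qquad T_0(\sigma)=\inf_{\sigma\text{-valid}}\ \sup_y\ \mathbb E_{y,\sigma}\tau .$$
Define $T(y,\sigma)$ and $T_0(y,\sigma)$ in the same way without the supremum. The ratio $T/T_0$ is the price of unknown variances.

Put $L=\log(1/\alpha)$, $f(v)=\frac12\log(1+v^2)$, and
$$s_{x,a}=\frac{p(x)\sigma_{x,a}}{\delta},\qquad s_x=\Big(\sum_as_{x,a}^2\Big)^{1/2},\qquad A=\sum_xs_x^{2/3},\qquad B=\sum_xs_x.$$
The two complexity measures are
$$G=K+A^3+LB^2,\qquad H=\sum_i\frac{L}{f(1/s_i)}.$$

The letters $c$ and $C$ denote positive universal constants, and $C_\eta$ depends only on $\eta$. The symbol $\asymp$ means equality up to universal constant factors.

## 4 Lower Bounds

### 4.1 Unknown Variances

Several policies may be acceptable, so the alternative that refutes the output must depend on the output. Symmetric alternatives handle this without losing the leading constant.

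**LEMMA 1.** *Fix an instance, disjoint groups of pairs $J_1,\dots,J_j$, and a real number $v_i$ for each pair in these groups. For $\xi\in\{\pm1\}^j$, obtain $y^\xi$ by adding $\xi_r\sigma_iv_i$ to $y_i$ for each $i\in J_r$. Suppose every policy has regret above $\delta$ under some $y^\xi$. Then every valid procedure with $\mathbb E_{y,\sigma}\tau<\infty$ satisfies*
$$I+\sqrt{2jI}\ge L-j\log2,\qquad\text{where } I=\sum_i\mathbb E_{y,\sigma}[N_i]\,f(v_i).$$
*For $\sigma$-valid procedures, the same holds with $v_i^2/2$ in place of $f(v_i)$.*

Let $L_\alpha>0$ solve $L_\alpha+\sqrt{2L_\alpha}=L-\log2$. Then $L_\alpha\ge L/5$, and $L_\alpha/L\to1$ as $\alpha\to0$. Define
$$d_{x,a}=\frac{\delta}{p(x)}+\Big|y_{x,a}-\max_{a'\ne a}y_{x,a'}\Big|,\qquad H(y)=\sum_i\frac{L}{f(d_i/\sigma_i)}.$$
Thus $H(y)\le H(0)=H$.

**THEOREM 1.** *At every instance, every valid procedure with $\mathbb E_{y,\sigma}\tau<\infty$ satisfies*
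$$\mathbb E_{y,\sigma}N_i\ge\frac{L_\alpha}{f(d_i/\sigma_i)}\quad\text{for every pair } i.$$
*Hence $T(y,\sigma)\ge(L_\alpha/L)H(y)$ and $T(\sigma)\ge(L_\alpha/L)H$.*

### 4.2 Known Variances

The next bound provides the benchmark.

**PROPOSITION 1.** *For every $\sigma$, $T_0(\sigma)\ge cG$.*

## 5 A Matching Stopping Rule

Estimating every variance within a constant factor at confidence $1-\alpha$ would take order $KL$ observations, which can far exceed $G+H$. We instead allow some variance estimates to be badly wrong and bound their total effect.

### 5.1 A Deviation Inequality

Let $\nu\ge1$ be an integer and $w>0$. A *$(\nu,w)$-estimate* of a pair takes $\nu+1$ fresh observations and computes their sample variance $S^2$. It then continues to $N=\max\{\nu+1,\lceil S^2/w^2\rceil\}$ observations and returns their mean. Let $\zeta$ be its error.

**LEMMA 2.** *Each $(\nu,w)$-estimate determines a standard exponential variable $E$, independent of all earlier observations, such that*
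$$\nu f\big(\zeta/(w\sqrt\nu)\big)\le E.$$
*If the pair has standard deviation $s$, then $\mathbb EN\le\nu+1+s^2/w^2$. If moreover $w=s/\sqrt\nu$, then $\mathbb EN\le\nu+1+\sqrt{2\nu}$.*

Fix $\eta\in(0,1/64]$, and put $\Lambda=\log(2/\alpha)$ and $\lambda=\Lambda/(1-4\eta)$.

**LEMMA 3.** *Consider finitely many estimates, of possibly adaptively chosen pairs, with fixed parameters $(\nu_j,w_j)$. Suppose that*
$$\sum_jw_j\le\eta,\qquad\sum_jw_j^2\le\frac{\eta^2}{2\Lambda},\qquad(\nu_j-1-\sqrt{\nu_j})\log\Big(1+\frac1{w_j\sqrt{\nu_j}}\Big)\ge\lambda\ \text{ for all } j.$$
*Then $\mathbb P(\sum_j|\zeta_j|>1)\le\alpha$, whatever the variances.*

The first two conditions are those that Gaussian errors would need. The third controls a single large error, and it does not involve the number of estimates.

### 5.2 The Procedure

Multiply each observation from context $x$ by $p(x)/\delta$. In these *rescaled units*, pair $i$ has standard deviation $s_i$, and the losses of the selected actions must sum to at most one. Put $q=\lceil1/\eta\rceil$ and
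$$h(s)=\frac1{1-\eta}\Big(\frac{\lambda}{\log(1+\eta/s)}+\frac1\eta\Big).$$

1. **Pilot.** Take eight observations of each pair, with sample standard deviation $\tilde s_i$. Define $\tilde s_x,\tilde A,\tilde B$ from these as in Section 3, and set
$$\varepsilon_x=\frac{\eta}{4q}\min\Big\{\frac{\tilde s_x^{2/3}}{\tilde A},\ \Big(\frac{\tilde s_x}{\Lambda\tilde B}\Big)^{1/2}\Big\}.$$
In each context, rank the actions by decreasing $\tilde s_{x,a}$. This is the list at level $0$.

2. **Estimation at level $\ell$.** For the $j$th member of the list, let $z$ be the pilot standard deviation of the action with original rank $jq^\ell$. Compute a fresh $(\nu,w)$-estimate of that member, with
$$\nu=\lceil h(z)\rceil,\qquad w=\min\{2^{-\ell}\varepsilon_x,\ z/(\eta\sqrt\nu)\}.$$

3. **Elimination at level $\ell$.** Cut the list into consecutive blocks of size $q$, the last possibly shorter. All members of the first block become finalists and keep their current estimates. From each other block, the member with the largest estimate enters the next list, in order. Repeat Steps 2 and 3 until the list is empty.

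4. **Selection.** In each context, output the finalist with the largest estimate.

The procedure also defines a stopping rule for data from any other source. Keep one queue of observations per pair, as in Mandel et al. (2015), and stop when the queues are long enough to complete Steps 1–4.

### 5.3 Expected Sample Sizes

**THEOREM 2.** *This stopping rule is valid under every sampling strategy. When it chooses its own samples, at every instance*
$$\mathbb E_{y,\sigma}\tau\le(1+C\eta)H+C_\eta G.$$
*Moreover, $T_0(\sigma)\asymp G$ and*
$$T(\sigma)\asymp T_0(\sigma)+H.$$
*Along any sequence of problems with $H/T_0(\sigma)\to\infty$, we have $T(\sigma)/H\to1$.*

The procedure uses no information about $\sigma$. In the next result, the procedure is valid at all instances but is tuned to one of them.

**THEOREM 3.** *Fix the contexts, actions, $p$, $\delta$, an instance $(y,\sigma)$ and $\eta\in(0,1/64]$. For all sufficiently small $\alpha$,*
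$$\max\{T_0(y,\sigma),\ (1-\eta)H(y)\}\le T(y,\sigma)\le(1+C\eta)H(y)+C\eta^{-2}\,T_0(y,\sigma).$$

## 6 Comparison of Sample Sizes

### 6.1 The Price of Unknown Variances

**COROLLARY 1.** *Suppose every context has $k$ actions and every $\sigma_i\ge\delta$. Then $T(\sigma)/T_0(\sigma)\le Cm/\log(1+m)$. If in addition $p$ is uniform, $m\ge2$ and every $\sigma_i=\delta$, then*
$$T_0(\sigma)\asymp k(m+L),\qquad T(\sigma)\asymp\frac{km\log(m/\alpha)}{\log m},\qquad\frac{T(\sigma)}{T_0(\sigma)}\asymp1+\frac{\min\{m,L\}}{\log m}.$$

For two actions, the constants can be identified even when the two costs are comparable.

**THEOREM 4.** *Consider two actions, uniform $p$ and a common standard deviation $\sigma\ge\delta$. If $m\to\infty$ and $L/m\to\infty$, then, uniformly in $\sigma/\delta$,*
$$T_0(\sigma)\sim\frac{8\sigma^2L}{\delta^2},\qquad T(\sigma)\sim\max\Big\{\frac{8\sigma^2L}{\delta^2},\ \frac{2mL}{f(m\delta/\sigma)}\Big\}.$$

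In particular, if $m\delta^2/\sigma^2=\theta\log m$ for a fixed $\theta>0$, the price tends to $\max\{1,\theta/2\}$. In this regime, unknown variances are asymptotically free below $\delta/\sigma=\sqrt{2\log m/m}$ and costly above it. The upper bound uses a valid procedure tuned to $\sigma$.

### 6.2 The Rule of Ding et al.

For two actions and uniform $p$, their rule for $\mathcal P_{\rm II}$ stops when $m^{-1}\sum_xr(x)\le\delta$, where
$$r(x)=\Big[\sqrt{\gamma_x\big(S_1^2/N_1+S_2^2/N_2\big)}-|\bar Y_1-\bar Y_2|\Big]_+ .$$
Here $N_a,\bar Y_a,S_a^2$ are the current count, sample mean and sample variance of action $a$ in context $x$. The boundary $\gamma_x$ is the larger of $\gamma(N_1,N_2)$ and $\gamma(N_2,N_1)$, where
$$\gamma(n,n')=\frac{n^2}{(n+1)b-1}-n,\qquad b=\Big(\frac{(\alpha/m)^2}{(n+1)(n'+1)}\Big)^{1/n}.$$
We take $\gamma=\infty$ when the denominator is not positive, which is the limit of their truncation.

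**PROPOSITION 2.** *Let $m\ge2$ and every $\sigma_i=\delta$. This rule has $\sup_y\mathbb E\tau\ge cm\log(m/\alpha)$ under every sampling strategy, and $\sup_y\mathbb E\tau\le Cm\log(m/\alpha)$ under equal allocation.*

By Corollary 1, the rule exceeds the optimum in this setting by a factor of order $\log m$, at every $\alpha\le1/8$.

## 7 Conclusions

In the unstructured Gaussian model, unknown variances add one explicit term to the cost of certifying the value of a policy. This term can cancel almost all of the benefit of averaging over contexts. It is a high-confidence effect, since $H\le(L+2)G$ always holds. We have not optimized the constant $C_\eta$, and our results do not address the context-wise criterion or models in which contexts share a variance.

## References

Brunskill, E., Karmarkar, I., Li, Z. (2026). Active learning for stochastic contextual linear bandits. arXiv:2605.24803.

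Burnetas, A. N., Katehakis, M. N. (1996). Optimal adaptive policies for sequential allocation problems. *Advances in Applied Mathematics* 17, 122–142.

Degenne, R., Koolen, W. M. (2019). Pure exploration with multiple correct answers. *NeurIPS*.

Ding, M., Zhao, Q., Gao, S., Dong, J. (2026). Unified precision-guaranteed stopping rules for contextual learning. arXiv:2604.07913.

Even-Dar, E., Mannor, S., Mansour, Y. (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR* 7, 1079–1105.

Jourdan, M., Degenne, R., Kaufmann, E. (2023). Dealing with unknown variances in best-arm identification. *ALT*, 776–849.

Lattimore, T., Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.

Li, Z., Ratliff, L., Nassif, H., Jamieson, K., Jain, L. (2022). Instance-optimal PAC algorithms for contextual bandits. *NeurIPS*.

Lu, P., Tao, C., Zhang, X. (2021). Variance-dependent best arm identification. *UAI*.

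Mandel, T., Liu, Y.-E., Brunskill, E., Popović, Z. (2015). The queue method: Handling delay, heuristics, prior data, and evaluation in bandits. *AAAI*.

Nagaev, S. V. (1979). Large deviations of sums of independent random variables. *Annals of Probability* 7, 745–789.

Shahverdikondori, M., Etesami, J., Kiyavash, N. (2026). Active context selection improves simple regret in contextual bandits. arXiv:2605.20040.

Shen, H., Hong, L. J., Zhang, X. (2021). Ranking and selection with covariates for personalized decision making. *INFORMS Journal on Computing* 33, 1500–1519.

Stein, C. (1945). A two-sample test for a linear hypothesis whose power is independent of the variance. *Annals of Mathematical Statistics* 16, 243–258.

Zanette, A., Dong, K., Lee, J., Brunskill, E. (2021). Design of experiments for stochastic contextual linear bandits. *NeurIPS*.

Zhong, Y., Hong, L. J. (2022). Knockout-tournament procedures for large-scale ranking and selection in parallel computing environments. *Operations Research* 70, 432–453.

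## Appendix: Proofs

We use the standard representation in which each pair has its own i.i.d. sequence of observations, independent across pairs, and sampling reveals the next entry (Lattimore and Szepesvári 2020, Section 4.6).

We also use the inequality
$$|v|\le\sqrt{2f(v)}+e^{f(v)}-1.\tag{1}$$
To prove it, put $z=f(v)$, so that $v^2=e^{2z}-1$. After squaring, (1) becomes $e^z-1-z\le\sqrt{2z}\,(e^z-1)$. This follows from $e^z-1-z\le\min\{z,1\}(e^z-1)$.

### A.1 Proof of Lemma 1

Give alternative $\xi$ the means $y^\xi$, and give each shifted pair the variance $\rho_i\sigma_i^2$. For valid procedures take $\rho_i=1+v_i^2$ and $g_i=f(v_i)$. For $\sigma$-valid procedures take $\rho_i=1$ and $g_i=v_i^2/2$.

Let $\mathcal L_\xi$ be the log-likelihood ratio of $(y,\sigma)$ against alternative $\xi$ at time $\tau$. Assign to each policy $\pi$ an alternative $\xi(\pi)$ under which its regret exceeds $\delta$. Validity gives $\mathbb E[e^{-\mathcal L_\xi}\mathbf 1\{\xi(\hat\pi)=\xi\}]\le\alpha$ for each $\xi$. Summing over $\xi$ and applying Jensen's inequality yields
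$$\mathbb E\mathcal L_{\xi(\hat\pi)}\ge L-j\log2.$$

An observation $y_i+\sigma_iZ$ of a pair $i\in J_r$ contributes
$$g_i+\tfrac12(\rho_i^{-1}-1)(Z^2-1)-\xi_r\,v_iZ/\rho_i$$
to $\mathcal L_\xi$. The first terms have total expectation $I$. The second terms do not depend on $\xi$ and have total expectation zero, by Wald's identity.

Let $W_r$ be the sum of $v_iZ/\rho_i$ over all observations from $J_r$. In both cases $v_i^2/\rho_i^2\le2g_i$, so Wald's second identity gives $\sum_r\mathbb EW_r^2\le2I$. Therefore
$$\mathbb E\mathcal L_{\xi(\hat\pi)}\le I+\sum_r\mathbb E|W_r|\le I+\sqrt{2jI}.\qquad\square$$

### A.2 Proof of Theorem 1

Fix $i=(x,a)$ and $u>d_i$. After raising $y_i$ by $u$, every policy with $\pi(x)\ne a$ has regret above $\delta$. After lowering $y_i$ by $u$, so does every policy with $\pi(x)=a$. Apply Lemma 1 with the single group $\{i\}$, and let $u\downarrow d_i$. $\square$

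### A.3 Proof of Proposition 1

Take a $\sigma$-valid procedure with $\bar T=\sup_y\mathbb E\tau<\infty$, and use the rescaled units of Section 5.2.

*The term $K$.* The two shifts in A.2, with variances unchanged, have likelihood ratio one on $\{N_i=0\}$. Hence, at any $y$ where the procedure terminates,
$$\mathbb P(N_i=0)\le2\alpha\le1/4.\tag{2}$$
So $\bar T\ge3K/4$.

*The term $LB^2$.* At $y=0$, let $n_x=\sum_a\mathbb EN_{x,a}>0$. Each context has an action $a_x$ with $\mathbb EN_{x,a_x}/s_{x,a_x}^2\le n_x/s_x^2$. Put these pairs in one group, with mean shifts $u_x\propto s_x^2/n_x$ and $\sum_xu_x>2$.

The two regrets of any policy sum to $\sum_xu_x$, so Lemma 1 applies. Letting $\sum_xu_x\downarrow2$ and using Cauchy–Schwarz,
$$L_\alpha\le\frac2{\sum_xs_x^2/n_x}\le\frac{2\bar T}{B^2}.$$

*The term $A^3$.* Put $u_x=16s_x^{2/3}/A$, and draw the means independently across contexts as follows. With probability $1/2$, all means in context $x$ are zero. Otherwise, choose $a$ with probability $s_{x,a}^2/s_x^2$, give it mean $\pm u_x$ with a fair sign, and leave the other means at zero. The total loss is at most $16$, so its expectation is at most $1+16\alpha\le3$.

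Let $n_{x,a}$ be the expected count given that the means in context $x$ are all zero, and now put $n_x=\sum_an_{x,a}$. Then $\sum_xn_x\le2\bar T$. By Pinsker's inequality, this conditional law is within total variation $u_x\sqrt{n_{x,a}}/(2s_{x,a})$ of the law given $(a,\pm)$. Hence
$$\mathbb P(\hat\pi(x)\ne a\mid a,+)+\mathbb P(\hat\pi(x)=a\mid a,-)\ge1-u_x\sqrt{n_{x,a}}/s_{x,a}.$$
Average over $a$ and use Cauchy–Schwarz. The expected loss in context $x$ is at least $(u_x/4)(1-u_x\sqrt{n_x}/s_x)$. Summing over $x$,
$$3\ge4-64A^{-2}\sum_xs_x^{1/3}\sqrt{n_x}\ge4-64\sqrt{2\bar T/A^3}.$$
Thus $\bar T\ge A^3/8192$. $\square$

### A.4 Proof of Lemma 2

The first-stage mean and all later observations are independent of $S$. So, given $S$, the error is $\mathcal N(0,s^2/N)$. Thus $t=\sqrt N\zeta/S$ has the Student law with $\nu$ degrees of freedom, conditionally on all earlier observations. Also $|\zeta|\le w|t|$.

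With independent chi-square variables,
$$\Psi(z):=\mathbb P(|t|>z)\le\mathbb P(\chi_2^2>z^2\chi_\nu^2/\nu)=(1+z^2/\nu)^{-\nu/2}.$$
The variable $E=-\log\Psi(|t|)$ therefore has the stated properties.

The sample-size bounds follow from $N\le1+\max\{\nu,S^2/w^2\}$. When $w=s/\sqrt\nu$, the ratio $S^2/w^2$ has law $\chi_\nu^2$, with variance $2\nu$. $\square$

### A.5 Proof of Lemma 3

Put $\kappa_j=w_j\sqrt{\nu_j}$. By Lemma 2 and (1),
$$|\zeta_j|\le w_j\sqrt{2E_j}+V_j,\qquad V_j=\kappa_j(e^{E_j/\nu_j}-1),$$
where the $E_j$ are independent standard exponentials.

The variable $\sqrt{2E_j}$ is distributed as the norm of a standard Gaussian vector in $\mathbb R^2$. So $\sum_jw_j\sqrt{2E_j}$ has mean at most $2\eta$, and it is a $(\sum_jw_j^2)^{1/2}$-Lipschitz function of a standard Gaussian vector. By Gaussian concentration, it exceeds $3\eta$ with probability at most $e^{-\Lambda}$.

Next, $\mathbb P(V_j>u)=(1+u/\kappa_j)^{-\nu_j}$. For $0\le u\le1$, concavity gives $\log(1+u/\kappa_j)\ge u\log(1+1/\kappa_j)$. The third hypothesis then gives $e^{\lambda u}\le(1+u/\kappa_j)^{\nu_j-1-\sqrt{\nu_j}}$. Consequently,
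$$\mathbb Ee^{\lambda\min\{V_j,1\}}=1+\lambda\int_0^1e^{\lambda u}\,\mathbb P(V_j>u)\,du\le1+\lambda\int_0^\infty(1+u/\kappa_j)^{-1-\sqrt{\nu_j}}\,du=1+\lambda w_j.$$

If $\sum_jV_j>1-3\eta$, then also $\sum_j\min\{V_j,1\}>1-3\eta$. By Markov's inequality, this has probability at most $e^{-\lambda(1-3\eta)+\lambda\eta}=e^{-\Lambda}$. The two failure probabilities sum to $\alpha$. $\square$

### A.6 Proof of Theorem 2

Work in rescaled units and condition on the pilot. Call position $j$ of the level-$\ell$ list of a context a *slot*. The list lengths are deterministic, and the parameters $(\nu,w)$ of each slot are now fixed.

The $j$th member of a list comes from a position beyond $jq$ in the previous list. By induction, the occupant of slot $(\ell,j)$ has original rank at least $jq^\ell$. Hence $z$ is well defined and is at least the occupant's pilot standard deviation.

*Validity.* In each context, start at the level-$0$ slot of a best action. If the current slot is not in a first block, move to the next-level slot reserved for the winner of its block. This path of slots is fixed, and it ends in a first block.

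At each move, the true mean of the occupant drops by at most the sum of $|\zeta|$ over the block just left. The final selection loses at most the sum of $|\zeta|$ over all first blocks. So the total loss is at most the sum of $|\zeta|$ over a fixed set of slots, with at most $2q$ slots per context and level. On this set,
$$\sum w\le4q\sum_x\varepsilon_x\le\eta,\qquad\sum w^2\le3q\sum_x\varepsilon_x^2\le\frac{\eta^2}{2\Lambda}.$$
Every slot also satisfies $w\sqrt\nu\le z/\eta$ and
$$\nu-1-\sqrt\nu\ge(1-\eta)\nu-1/\eta\ge\lambda/\log(1+\eta/z).$$
Lemma 3 bounds the error probability by $\alpha$. The output is a function of the per-pair observation sequences alone. Another sampling strategy affects only whether and when that output is reached, so the rule remains valid.

*Sample size.* Since
$$\frac1{\log(1+1/s)}=\int_0^1s^u(s+1)^{1-u}\,du\le s+\tfrac12,\tag{3}$$
the function $h$ is positive, increasing and concave. In particular, $h(s)/s$ is nonincreasing.

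Put $r_i=s_i/\tilde s_i$. By Lemma 2 and $\nu\le2h(z)$, a level-$\ell$ slot occupied by pair $i$ has conditional expected cost at most
$$h(z)+2+2\eta^2h(\tilde s_i)r_i^2+4^\ell\tilde s_i^2r_i^2/\varepsilon_x^2.$$

Let $\phi\ge0$ be nondecreasing. Its value at the pilot standard deviation of rank $jq^\ell$ is at most its average over ranks $(j-1)q^\ell+1,\dots,jq^\ell$. Therefore, in context $x$ at level $\ell$,
$$\sum_{\text{slots}}\phi(z)\le q^{-\ell}\sum_a\phi(\tilde s_{x,a}),\qquad\sum_{\text{occupants}}\phi(\tilde s_i)r_i^2\le q^{-\ell/2}\sum_a\phi(\tilde s_{x,a})(1+r_{x,a}^4).$$
The second bound follows from the first and $r^2\le q^{\ell/2}+q^{-\ell/2}r^4$.

Put $U_x=\sum_a\tilde s_{x,a}^2(1+r_{x,a}^4)$. Summing over levels, with $q\ge1/\eta\ge64$, gives
$$\mathbb E[\tau\mid\text{pilot}]\le8K+\sum_i\frac{h(\tilde s_i)+2}{1-\eta}+4\eta^2\sum_ih(\tilde s_i)(1+r_i^4)+2\sum_x\frac{U_x}{\varepsilon_x^2}.\tag{4}$$

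We now average over the pilot. Each $r_i^{-2}$ has law $\chi_7^2/7$, which has finite moments of every order at least $-3$. Jensen's inequality gives $\mathbb Eh(\tilde s_i)\le h(s_i)$. Since $h(\tilde s_i)\le h(s_i)(1+1/r_i)$, we also have $\mathbb E[h(\tilde s_i)(1+r_i^4)]\le Ch(s_i)$.

The ratio $\tilde s_x^2/s_x^2$ is a convex combination of the $r_{x,a}^{-2}$. So $\mathbb E(\tilde s_x/s_x)^{\pm4}\le C$, again by Jensen's inequality. Minkowski's inequality now gives $\|\tilde A\|_6\le CA$, $\|\tilde B\|_3\le CB$ and $\|U_x\|_3\le Cs_x^2$. By Hölder's inequality,
$$\mathbb E\frac{U_x}{\varepsilon_x^2}\le C_\eta\,\mathbb E\Big[U_x\big(\tilde A^2\tilde s_x^{-4/3}+\Lambda\tilde B\tilde s_x^{-1}\big)\Big]\le C_\eta\big(A^2s_x^{2/3}+LBs_x\big).$$
These bounds sum to at most $C_\eta G$. Thus (4) gives $\mathbb E\tau\le(1+C\eta)\sum_ih(s_i)+C_\eta G$.

For all $s>0$,
$$\frac1{\log(1+\eta/s)}\le\frac{1+\eta}{f(1/s)}+C_\eta s^2.$$
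For $s$ below a threshold depending on $\eta$, this holds because $f(1/s)/\log(1+\eta/s)\to1$ as $s\to0$. Above the threshold it follows from (3). Inequality (3) also gives
$$\sum_i\frac1{f(1/s_i)}\le K+2\sum_is_i^2\le K+2B^2.\tag{5}$$
As $\Lambda=L+\log2$, we obtain $\sum_ih(s_i)\le(1+C\eta)H+C_\eta G$. This proves the sample-size bound.

*Known variances.* Run the same tournament with $\eta=1/64$ and $\tilde s_i=s_i$. In each slot use $w=2^{-\ell}\varepsilon_x$ and the mean of $\lceil s_i^2/w^2\rceil$ fresh observations. The errors are bounded by $w|Z|$ for independent standard normal variables $Z$. The Gaussian part of A.5 proves $\sigma$-validity. The cost is at most $2K+2\sum_xs_x^2/\varepsilon_x^2\le CG$. With Proposition 1, this gives $T_0(\sigma)\asymp G$.

*Conclusion.* Theorem 1 and $T(\sigma)\ge T_0(\sigma)$ now give $T(\sigma)\asymp T_0(\sigma)+H$. By (5), $H\le(L+2)G$. So $H/T_0(\sigma)\to\infty$ forces $L\to\infty$, and hence $L_\alpha/L\to1$. Letting $\eta\downarrow0$ after taking the limit proves $T(\sigma)/H\to1$. $\square$

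### A.7 Proof of Theorem 3

The lower bound follows from Theorem 1 and $T\ge T_0$. For the upper bound, use the original units. Let $\pi^*$ be optimal for $y$, and put
$$\mathcal C=\{u:R(\pi^*,y+u)\le\delta\}.$$
This set is convex. It contains each shift of a single coordinate $i$ by $\pm d_i$, so
$$\sum_i|u_i|/d_i\le1\ \Longrightarrow\ u\in\mathcal C.\tag{6}$$

By (2) and Theorem 2, $0<T_0(y,\sigma)<\infty$. Take a $\sigma$-valid procedure whose expected counts $n_i$ at $y$ sum to at most $2T_0(y,\sigma)$. We claim that, for small $\alpha$,
$$\sum_in_iu_i^2/\sigma_i^2\le L\ \Longrightarrow\ u/2\in\mathcal C.\tag{7}$$

For such a $u$, the conclusion of Lemma 1 with $K$ singleton groups fails once $L/2+\sqrt{KL}<L-K\log2$. So some policy $\pi$ has regret at most $\delta$ under every sign change of $u$. This means that $\sum_xp(x)D_x(\pi(x))\le\delta$, where
$$D_x(b)=\max_{a\ne b}\big[y_{x,a}-y_{x,b}+|u_{x,a}|+|u_{x,b}|\big]_+ .$$
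Let $a^*=\pi^*(x)$ and $b\ne a^*$. Then $|u_{x,a^*}|+|u_{x,b}|\le D_x(b)$. Also $y_{x,a}-y_{x,a^*}+|u_{x,a}|\le D_x(b)$ for every $a\ne b$. Hence $D_x(a^*)\le2D_x(b)$, and $R(\pi^*,y+u)\le2\delta$. Convexity and $R(\pi^*,y)=0$ give (7).

Put $\beta=(1+\eta)L$ and
$$\nu_i=\Big\lceil\frac{\beta}{(1-2\eta)f(d_i/\sigma_i)}+\frac{16n_i}{\eta^2}\Big\rceil.$$
Compute a $(\nu_i,\sigma_i/\sqrt{\nu_i})$-estimate $\hat y_i$ of every pair. If $\hat y-y\in\eta\mathcal C$, output $\pi^*$. Otherwise run the procedure of Theorem 2 at level $\alpha/2$ on fresh data.

Consider any true instance, with means $y'$. Let $\zeta=\hat y-y'$ and $z_i=f(\zeta_i/\sigma_i)$. By Lemma 2 and the Chernoff bound for $K$ exponentials, $\sum_i\nu_iz_i\le\beta$ with probability at least $1-\alpha/2$ when $\alpha$ is small. Work on this event.

By (1), we can write $\zeta=\zeta'+\zeta''$ with $|\zeta_i'|\le\sigma_i\sqrt{2z_i}$ and $|\zeta_i''|\le\sigma_i(e^{z_i}-1)$. Then $\sum_in_i(\zeta_i')^2/\sigma_i^2\le\eta^2L/4$, so $-\zeta'\in\eta\mathcal C$ by (7).

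The numbers $\theta_i=z_i/f(d_i/\sigma_i)$ sum to at most $1-2\eta$. Convexity and $e^{f(v)}\le1+|v|$ give $|\zeta_i''|\le\theta_id_i$. So $-\zeta''\in(1-2\eta)\mathcal C$ by (6). If $\pi^*$ is accepted, then
$$y'-y=(\hat y-y)-\zeta'-\zeta''\in\mathcal C.$$
The procedure is therefore valid.

At $(y,\sigma)$, every $\nu_i\to\infty$ as $\alpha\to0$, and $0$ is interior to $\mathcal C$. The fallback thus has probability $o(1)$ and contributes $o(L)=o(H(y))$ expected observations. By Lemma 2, the estimates cost at most $(1+o(1))\sum_i\nu_i$. This gives the stated bound. $\square$

### A.8 Proof of Corollary 1

The function $f(1/s)$ decreases in $s$, while $s^2f(1/s)$ increases. Hence $1/f(1/s)\le(1+ms^2)/f(\sqrt m)$. Since $B^2\ge k$,
$$H\le\frac{L(mk+mB^2)}{f(\sqrt m)}\le\frac{4mG}{\log(1+m)}.$$
In the uniform case, $G=2km+kL$ and $H=kmL/f(m)$. Theorem 2 gives all the claims. $\square$

### A.9 Proof of Theorem 4

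Put $M=m\delta/\sigma\le m$ and $g=\min\{M^2/(4m),f(M)\}$. The claimed value of $T(\sigma)$ is $2mL/g$.

*Lower bounds.* At $y=0$, let $n_i=\mathbb EN_i>0$. Use one group per context, shifting its two means in opposite directions. Choose standardized shift sizes $|v_i|\propto1/n_i$ with total above $M$. Every policy then has regret above $\delta$ for some choice of signs.

As the total decreases to $M$, the known-variance form of Lemma 1 gives
$$(1-o(1))L\le\frac{M^2}{2\sum_i1/n_i}\le\frac{\delta^2\,\mathbb E\tau}{8\sigma^2}.$$
Theorem 1 supplies the other lower bound.

*Upper bounds.* Fix $\epsilon\in(0,1)$. Since $m=o(L)$, a sum of $2m$ independent standard exponentials eventually exceeds $(1+\epsilon)L$ with probability at most $\alpha$. Selecting the larger estimate in each context has regret at most $m^{-1}\sum_i|\zeta_i|$.

With known variances, take $n=\lceil4(1+\epsilon)mL/M^2\rceil$ observations per pair. Each $n\zeta_i^2/(2\sigma^2)$ is stochastically dominated by a standard exponential. Cauchy–Schwarz gives $\sum_i|\zeta_i|\le\sigma M=m\delta$ with probability at least $1-\alpha$. Since $n\to\infty$, the cost is $(1+\epsilon+o(1))\,8\sigma^2L/\delta^2$.

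With unknown variances, use $(\nu,\sigma/\sqrt\nu)$-estimates with $\nu=\lceil(1+\epsilon)L/((1-\epsilon)g)\rceil$. Whatever the true variances, Lemma 2 gives $F:=\sum_if(\zeta_i/\sigma)\le(1-\epsilon)g$ with probability at least $1-\alpha$. On this event, (1) and the superadditivity of $e^z-1$ give
$$\sum_i|\zeta_i|/\sigma\le\sqrt{4mF}+e^F-1\le M\sqrt{1-\epsilon}+\big(e^{(1-\epsilon)g}-1\big).$$
The last bracket is at most $M^2/(2m)$ if $M\le m^{1/4}$, and at most $2M^{1-\epsilon}$ otherwise. It is therefore $o(M)$ uniformly, and the procedure is valid for large $m$.

Since $g\le m/4$, we have $\nu\to\infty$. By Lemma 2, the cost at $\sigma$ is $(1+o(1))\,2m\nu$. Now let $\epsilon\downarrow0$. $\square$

### A.10 Proof of Proposition 2

Scale so that $\sigma=\delta=1$, and put $\ell=\log(m/\alpha)$.

*Lower bound.* Since $(n+1)b-1\le nb$, we have $\gamma\ge n\log(1/b)\ge2\ell$. Take $y=0$. For each pair's observation sequence, the running sample variances and means satisfy $\inf_{n\ge2}S^2(n)>0$ and $\sup_n|\bar Y(n)|<\infty$ almost surely.

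Call a context regular if both of its sequences have $\inf S^2(n)\ge c_0$ and $\sup|\bar Y(n)|\le C_0$. Choose the universal constants $c_0,C_0$ so that this has probability at least $7/8$. By Markov's inequality, at least $3m/4$ contexts are regular with probability at least $1/2$.

At stopping, at least $m/2$ contexts have $r(x)\le2$. A regular context with $r(x)\le2$ has $N_1\ge2c_0\ell/(2+2C_0)^2$. Hence $\mathbb E\tau\ge cm\ell$.

*Upper bound.* After $n$ rounds of equal allocation, $b=e^{-2\ell_n/n}$ with $\ell_n=\ell+\log(n+1)$. For $n\ge C\ell$ we have $n\ge8\ell_n$, and so
$$\gamma(n,n)=\frac{n(n+1)(1-b)}{(n+1)b-1}\le4\ell_n.$$
Let $Q$ be the average of the $2m$ sample variances. Then $m^{-1}\sum_xr(x)\le\sqrt{8\ell_nQ/n}$ and $\mathbb EQ^2\le3$. For every $y$, the rule therefore continues past round $n$ with probability at most $3(8\ell_n/n)^2$. Summing over $n\ge C\ell$ bounds the expected number of rounds by $O(\ell)$. Each round uses $2m$ observations. $\square$
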